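# The exact Gaussian sample size of high-dimensional ordinal data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Gaussian copula lets covariance models built for Gaussian data be fitted to discrete data. We determine the cost of this transfer for all procedures at once. Consider $N$ independent, identically distributed observations of $d$ ordinal variables. The thresholds are unknown, bounded and separated, and the latent correlation matrix $R$ has eigenvalues bounded away from zero and infinity. Let $\lambda$ be the smallest ratio of the discrete to the Gaussian Fisher information for $R$. If $d\le N^{1-\eta}$ for a fixed $\eta>0$, then for every fixed $\gamma>0$ the data can be randomized into $(\lambda-\gamma)N$ independent $\mathcal N(0,R)$ vectors, with total variation error below any fixed power of $1/N$. No rate above $\lambda$ is possible, even locally. When $d$ exceeds a constant multiple of $N$, not even one such vector can be produced uniformly in $R$. No sparsity is assumed, and the number of parameters may be close to $N^2$. The exact rate rests on a second result: margins of order $k$ carry all but a fraction $Ck^{-c}$ of the Fisher information, whatever the dimension.

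*Keywords:* Comparison of experiments, Fisher information, Gaussian copula, graphical model, limited-information estimation.

## 1. Introduction

Most of what is known about covariance modeling concerns Gaussian samples. Popovic, Hui and Warton [21] make likelihood-based Gaussian algorithms available for discrete data by running them on reweighted Dunn–Smyth residuals [9], and they study consistency in fixed dimension. The residuals are not a Gaussian sample with the latent correlation matrix, so Gaussian tests, confidence sets and error bounds do not transfer with the algorithm. They would all transfer if the data could be turned into such a sample. We ask how large that sample can be.

High-dimensional theory for discretized Gaussian data has mostly been built one estimator at a time [8, 10]. For fixed $d$, Le Cam's theory [15] suggests that the answer is a ratio of Fisher informations. That argument relies on a normal approximation, which fails in total variation even for a Wishart matrix unless $N\gg d^3$ [5]. Randomized reductions are known for sample amplification [2], for location models [16], and from spiked covariance to spiked Wigner models [4]. Koltchinskii [14] reaches dimension $N^{1-\eta}$ for efficient estimation of a scalar functional. None of these results gives a conversion rate for the present model.

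In this article we find the exact rate for identically distributed ordinal data with bounded, separated thresholds and a well-conditioned correlation matrix. It equals the information ratio throughout the range $d\le N^{1-\eta}$. The exponent of this range is optimal, since uniform conversion is impossible once $d\ge CN$.

An exact rate requires an almost efficient statistic, and the efficient score involves a $d$-dimensional truncated Gaussian integral. We prove that it can be approximated, uniformly in $d$, by sums of functions of $k$ variables. This also bounds the information lost by methods based on low-order margins [17]. We then correct the cumulants of the resulting estimator until its error is Gaussian in total variation.

Several ideas are borrowed. Step 1 of Appendix A.1 adapts the local-to-global inequality for high-order random walks [1, 12], and was suggested by the spectral monotonicity of [13]. The corrections combine Cornish–Fisher expansions [6] with the iterated bootstrap and the smooth couplings discussed in [14]. We also use the cumulant formulas of [11, 19] and a contraction bound in the spirit of [18].

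Section 2 states the results and outlines the algorithm. Section 3 gives consequences for graphical models and factor analysis, and Section 4 discusses limitations. Proofs are in Appendix A.

## 2. Model formulation and conversion

### 2.1. Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\operatorname{cum}_l$ for the $l$th cumulant tensor. The standard Gaussian density and distribution function are $\phi$ and $\Phi$. Constants $c,C>0$ may change from line to line and never depend on $N$ or $d$.

### 2.2. Model formulation

Let $Z_1,\dots,Z_N$ be independent $\mathcal N(0,R)$ vectors, where $R$ is a $d\times d$ correlation matrix and $d\ge2$. Variable $j$ has $d_j\ge1$ thresholds $t_{j1}<\dots<t_{jd_j}$, and we observe
$$Y_{ij}=\#\{s:t_{js}<Z_{ij}\}.$$
This covers binary, binomial and ordinal responses, as well as top-coded counts. The parameter $\theta=(R,t)$ is unknown. For $\kappa>1$, let $\Theta(\kappa)$ be the set of parameters satisfying the following conditions.

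1. The eigenvalues of $R$ lie in $[1/\kappa,\kappa]$.
2. All thresholds lie in $[-\kappa,\kappa]$, and thresholds of the same variable differ by at least $1/\kappa$.

Directions in the parameter space form a Euclidean space $\mathcal H$ of pairs $h=(H,b)$, where $H$ is symmetric with zero diagonal and $b$ moves the thresholds. Let $\ell_h=\partial_h\ln p_\theta(Y_1)$ be the score of one observation. The Fisher information is defined by $\langle h,\mathcal I(\theta)h\rangle=\mathrm E\,\ell_h^2$.

### 2.3. Conversion

**Definition 1** (Conversion). A conversion of size $n$ is a Markov kernel from the data to $(\mathbb R^d)^n$ that does not depend on $\theta$. Its error at $\theta$ is the total variation distance between the law of its output and $\mathcal N(0,R)^{\otimes n}$.

**Definition 2** (Information ratio).
$$\lambda(\theta)=\min\Big\{\langle h,\mathcal I(\theta)h\rangle:\ h=(H,b),\ \tfrac12\operatorname{tr}(R^{-1}HR^{-1}H)=1\Big\}.$$

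The constraint sets the Gaussian information to one, and minimizing over $b$ accounts for the unknown thresholds. Taking $b=0$ shows that $\lambda\le1$. With $b$ held at zero, one minus this minimum is the largest fraction of missing information, which governs the speed of the EM algorithm [7]. For variables split at their medians and $R=I$, the scores are orthogonal and $\lambda=4/\pi^2$.

Our main result is that this ratio is an attainable conversion rate.

**Theorem 1.** *Fix $\kappa>1$, $\eta\in(0,1)$ and $\gamma,M>0$. For all sufficiently large $N$, all $d\le N^{1-\eta}$ and all $n$, there is a conversion of size $n$ whose error is at most $N^{-M}$ at every $\theta\in\Theta(\kappa)$ satisfying*
$$n\le\{\lambda(\theta)-\gamma\}N.$$

**Theorem 2.** *Fix $\kappa>1$ and $\gamma>0$.*

*(a) Let $N$ be sufficiently large, $d$ arbitrary, $\theta_0\in\Theta(\kappa)$ and $n\ge\{\lambda(\theta_0)+\gamma\}N$. There is a $\theta_1$ with $|\theta_1-\theta_0|\le CN^{-1/2}$ such that every conversion of size $n$ has error at least $c$ at $\theta_0$ or at $\theta_1$.*

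*(b) If $d\ge CN$, every conversion of size $n\ge1$ has error at least $1-C/d$ somewhere in $\Theta(\kappa)$, even if the thresholds are known.*

Lemma 1 below implies that $\lambda$ is bounded away from zero and is Lipschitz, uniformly in $d$. So when $d\le N^{1-\eta}$, the largest Gaussian sample obtainable with vanishing error on the ball $|\theta-\theta_0|\le N^{-1/4}$ has size $\{\lambda(\theta_0)+o(1)\}N$.

### 2.4. Information in low-order margins

For a single observation $Y$, let $\mathcal P_k$ be the linear span of the functions of at most $k$ of its coordinates.

**Theorem 3.** *Under Condition 1, with arbitrary thresholds, every smooth $F$ satisfies*
$$\inf_{P\in\mathcal P_k}\mathrm E\big[\mathrm E\{F(Z)\mid Y\}-P\big]^2\le Ck^{-c}\,\mathrm E|\nabla F(Z)|^2,\tag{1}$$
*where $c$ and $C$ depend only on $\kappa$. If Condition 2 also holds, the projection of every score $\ell_h$ onto $\mathcal P_k$ has variance at least $(1-Ck^{-c})\,\mathrm E\,\ell_h^2$.*

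### 2.5. Algorithm

The conversion has the following outline, in which $a$ is a small constant and $k$ a large one.

**Algorithm 1** Gaussian samples from ordinal data

1. Replace each response by a noisy, unbiased version of its category indicators, and split the sample into groups.
2. Compute a pilot estimate from the pairwise margins of one group.
3. Using almost all groups, estimate the Cholesky factor of $R-aI$ from sample cumulants of order at most $k$, weighted for efficiency at the pilot.
4. Add Gaussian noise to match the covariance of a Wishart Cholesky factor.
5. Repeat a fixed number of times: evaluate the remaining cumulant errors at a pairwise estimate from a fresh group, and cancel them with Hermite polynomials of the added noise.
6. Multiply by a random $n\times d$ matrix with orthonormal columns, and add noise in the orthogonal complement.

## 3. Application to covariance modeling methods

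Under the assumptions of Theorem 1, any procedure applied to the converted data has its Gaussian sampling distribution up to $N^{-M}$. For a loss with values in $[0,1]$, its risk is within $N^{-M}$ of its risk on $n$ Gaussian observations. The procedure need not be likelihood-based.

### 3.1. Application to graphical models

For Gaussian data, the regression statistic for testing $(R^{-1})_{jk}=0$ has a $t_{n-d+1}$ null distribution. Bonferroni tests of level $\alpha$ on the converted data therefore select the latent graph with familywise error at most $\alpha+N^{-M}$, without any sparsity assumption. Recovery guarantees for the graphical lasso carry over in the same way.

### 3.2. Application to factor analysis

Estimated loadings, likelihood ratio statistics for the number of factors, and sample eigenvalues jointly retain their Gaussian distribution up to the same error. Condition 1 limits this conclusion to factors of bounded strength.

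## 4. Discussion

Within the stated range, $N$ ordinal observations can replace $\{\lambda-o(1)\}N$ Gaussian observations in every decision problem about $R$ with bounded loss. The ratio $\lambda$ is set by the least informative direction, so a particular target may be estimated more efficiently than this.

The result has limitations. Unlike the model in [21], ours has no covariates and has a bounded number of categories. The range $N^{1-o(1)}\le d<CN$ is not settled. The impossibility result uses dense matrices and says nothing about sparse subfamilies. Finally, Algorithm 1 involves tensors of high order and is not proposed for practical use.

## Appendix A. Proofs

### Appendix A.1. Proof of Eq. (1)

We use the Brascamp–Lieb inequality [3]: an $\mathcal N(0,S)$ density with $S\preceq\kappa I$, multiplied by a log-concave function and normalized, satisfies $\operatorname{Var}f\le\kappa\,\mathrm E|\nabla f|^2$ and has covariance at most $S$. For $0<a\le1/(2\kappa)$ write
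$$Z=Z'+\sqrt a\,W,\qquad Z'\sim\mathcal N(0,R-aI),\quad W\sim\mathcal N(0,I),$$
with independent terms. For any set $S$ of coordinates, the inequality applies to $Z$ and to $Z'$ given $Y_S$, and to $Z'$ given $(Z_j,Y_S)$, because the likelihood factors are log-concave.

We may assume that $\mathrm EF=0$, $\mathrm E|\nabla F|^2=1$, $k$ is large and $d>k$. Order the coordinates uniformly at random as $j_1,\dots,j_d$. A subscript $r$ denotes conditional expectation given the first $r$ pairs $(j_i,Y_{j_i})$.

*Step 1: functions orthogonal to $\mathcal P_k$.* Take $a=1/(2\kappa)$. For a function $\varphi_j$ of $Y_j$, the derivative of $\mathrm E(\varphi_j\mid Z_j')$ is $\operatorname{Cov}(\varphi_j,Z_j\mid Z'_j)/a$, whose square is at most $\operatorname{Var}(\varphi_j\mid Z'_j)/a$. The $Y_j$ are independent given $Z'$, so with $C_1=2\kappa^2$,
$$\operatorname{Var}\Big(\sum_{j\notin S}\varphi_j\Bigm|Y_S\Big)\le(1+C_1)\sum_{j\notin S}\operatorname{Var}(\varphi_j\mid Y_S).\tag{A.1}$$

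Let $g=g(Y)$ be orthogonal to $\mathcal P_k$ with $\mathrm Eg^2=1$. Put $v_r=\mathrm Eg_r^2$, so that $v_k=0$. Let $g^{(i)}$ be the conditional expectation of $g$ given the first $r+1$ pairs except the $i$th.

For $i\ne i'$, condition on the $r-1$ pairs shared by $g^{(i)}$ and $g^{(i')}$. Their deviations from their common mean are $\varphi_j$ and $\varphi_{j'}$, for two distinct random coordinates among the remaining $d-r+1$. Hence (A.1) gives
$$\mathrm Eg^{(i)}g^{(i')}\le v_{r-1}+\frac{C_1}{d-r}(v_r-v_{r-1}).$$
The average of the $g^{(i)}$ has inner product $v_r$ with $g_{r+1}$. By the Cauchy–Schwarz inequality,
$$v_r^2\le v_{r+1}\Big\{v_r-\frac r{r+1}\Big(1-\frac{C_1}{d-r}\Big)(v_r-v_{r-1})\Big\}.$$
Thus $\nu_r=r(1-v_{r-1}/v_r)$, defined when $v_r>0$, satisfies $\nu_{r+1}\ge\{1-C_1/(d-r)\}\nu_r$. At the first such index, $\nu_r=r>k$.

Put $s=k^{-1/(2C_1+2)}$. For $r\le(1-s)d$, multiplying these inequalities gives $\nu_r\ge ks^{2C_1}=s^{-2}$. Therefore $v_{r-1}\le\{1-1/(s^2d)\}v_r$ in this range. With $r_0=\lceil(1-2s)d\rceil$ we obtain $v_{r_0}\le e^{-1/(2s)}$.

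*Step 2: smooth functions.* Now let $a\le1/(2\kappa)$ be arbitrary and put $f=\mathrm E(F\mid Z')$. Then $\mathrm E(F-f)^2\le a$ and $\mathrm Ef^2\le\kappa$. Fix $S$, write $f_S=\mathrm E(f\mid Y_S)$, and for $j\in S$ put
$$c_j=\operatorname{Cov}(f,Z_j'\mid Z_j,Y_S),\qquad w_j=c_j\{Z_j'-\mathrm E(Z_j'\mid Z_j,Y_S)\}.$$
The derivative of $\mathrm E(f\mid Z_j,Y_{S\setminus j})$ in $Z_j$ is $c_j/a$. The Jensen and Brascamp–Lieb inequalities give
$$\mathrm E(f_S-f_{S\setminus j})^2\le\kappa a^{-2}\,\mathrm Ec_j^2.$$
Also $\mathrm E(fw_j)=\mathrm Ec_j^2$, $\mathrm E(w_j\mid Y_S)=0$ and $\mathrm Ew_j^2\le\kappa\,\mathrm Ec_j^2$.

Given $(Z',Y_S)$, the $Z_j$ are independent with variances at most $a$. Under this conditioning, the mean of $w_j$ depends on $Z'$ only through $Z_j'$, with derivative $\mathrm E(c_j\mid\cdot)+\operatorname{Cov}(w_j,Z_j\mid\cdot)/a$. Splitting the variance as in Step 1 yields
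$$\mathrm E\Big(\sum_jw_j\Big)^2\le Ca^{-1}\sum_j\mathrm Ec_j^2.$$
Since $\sum_j\mathrm Ec_j^2=\mathrm E(f\sum_jw_j)$, it follows that $\sum_j\mathrm Ec_j^2\le C/a$. Averaging over the random order gives $\mathrm E(f_r-f_{r-1})^2\le C/(a^3r)$, and hence $\mathrm E(f_d-f_{r_0})^2\le Cs/a^3$.

*Step 3: conclusion.* Take $a=s^{1/4}$. For every $g$ as in Step 1,
$$\mathrm EgF=\mathrm Eg(F-f)+\mathrm Eg(f_d-f_{r_0})+\mathrm Eg_{r_0}f_{r_0}\le Cs^{1/8}.$$
The supremum over $g$ is the distance from $\mathrm E(F\mid Y)$ to $\mathcal P_k$. This proves (1). □

### Appendix A.2. Smooth features and Fisher information

From now on $a\le1/(4\kappa)$ is fixed and bounds are uniform over $\Theta(2\kappa)$. Put $\|(H,b)\|_\circ=\max(\|H\|_{\rm op},|b|_\infty)$, and let $\|\cdot\|_\circ=\|\cdot\|_{\rm op}$ on matrices.

Call a smooth map $f$ *regular* if, for each $p\ge0$ and all $\|h_i\|_\circ\le1$, the linear map $v\mapsto\partial_{h_1}\cdots\partial_{h_p}\partial_vf$ has norm at most $C_p(\ln2d)^{C_p}$, both from $\|\cdot\|_\circ$ to $\|\cdot\|_\circ$ and from $|\cdot|$ to $|\cdot|$.

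*The Cholesky factor.* Write $R-aI=\Lambda^\top\Lambda$ with $\Lambda$ upper triangular with positive diagonal. Then
$$\partial_h\Lambda=\triangle(\Lambda^{-\top}H\Lambda^{-1})\,\Lambda,\tag{A.2}$$
where $\triangle$ keeps the strict upper triangle and half the diagonal. The map $\triangle$ contracts the Frobenius norm. By a dyadic block decomposition, it increases the operator norm by a factor of at most $C\ln2d$. Iterating (A.2) shows that $\Lambda$ is regular.

*Pairwise moments.* Let $e_{js}=\mathbf 1\{Z_j\le t_{js}\}$, which is a function of $Y_j$. Define
$$\Psi_0(\theta)=\big((\operatorname{Cov}(e_{j1},e_{k1}))_{j\ne k},\ \mathrm Ee\big)\in\mathcal H.$$
The covariance equals $\int_0^{R_{jk}}\phi_2(t_{j1},t_{k1};r)\,dr$, where $\phi_2$ is the bivariate Gaussian density. So $\Psi_0$ has an entrywise inverse, defined within $\|\cdot\|_\circ$-distance $c$ of its range.

Both $\Psi_0$ and $\Psi_0^{-1}$ are regular, without logarithmic factors. Indeed, each acts entrywise on the vector part $x$ of its argument, and sends the off-diagonal part $A$ to
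$$\alpha(x_{j1})\alpha(x_{k1})A_{jk}+A_{jk}^2\,\beta(A_{jk},x_{j1},x_{k1}),$$
where $\alpha$ and $\beta$ have bounded derivatives. The first term is a product of $A$ with diagonal matrices. Derivatives of the second are bounded entrywise by sums of terms $C|A'_{jk}A''_{jk}|$, where $A'$ and $A''$ are $A$ or direction matrices. The row and column sums of these terms are at most $C\|A'\|_{\rm op}\|A''\|_{\rm op}$, which gives the operator norm bound. The Frobenius bound holds because each term contains either a matrix entry of $v$, or a vector entry of $v$ times some $A'_{jk}$.

*Smooth features.* Given $\gamma'>0$, choose smooth positive densities $g_y$ on $[0,1]$, one for each category, and a smooth vector function $\psi$. Draw $V_j$ from $g_{Y_j}$, independently over $j$, and put $u_j=\psi(V_j)$. We can arrange that
$$\mathrm E(u_j\mid Y)=e_j,\qquad\mathrm E(|u_j-e_j|^2\mid Y)\le\gamma'.\tag{A.3}$$
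To do so, concentrate the $g_y$ on disjoint intervals, and let $\psi$ take the corresponding value of $e_j$ on each interval. Then correct the means by an affine map close to the identity.

Given $Z'$, the $V_j$ are independent, with densities that are mixtures of the $g_y$. The quantile function of such a mixture is smooth in its weights and its level. We may therefore represent the features in law as
$$u_j=F_j\big((\Lambda^\top\omega_1)_j,\ \omega_{2j},\ t_j\big),\tag{A.4}$$
where $\omega_1,\omega_2$ are independent standard Gaussian vectors and $F_j$ has bounded derivatives of every order. In particular, $u$ satisfies a Poincaré inequality with a dimension-free constant.

**Lemma 1.** *(i) $\ell_h=\mathrm E\{F_h(Z)\mid Y\}$ for some $F_h$ with $\mathrm E|\nabla F_h|^2\le C|h|^2$. (ii) $cI\preceq\mathcal I\preceq CI$. (iii) $\|\mathcal I(\theta)-\mathcal I(\theta')\|_{\rm op}\le C|\theta-\theta'|$. The constants depend only on $\kappa$.*

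*Proof.* (i) Choose smooth, compactly supported $v_j$ with $v_j(t_{js})=b_{js}$ and $C^2$ norm at most $C|b_j|$. By the divergence theorem on each cell, we can take
$$F_h=\tfrac12\{Z^\top R^{-1}HR^{-1}Z-\operatorname{tr}(R^{-1}H)\}+\sum_j\{v_j'(Z_j)-v_j(Z_j)(R^{-1}Z)_j\}.$$
Differentiating this expression gives the bound.

(ii) The upper bound follows from (i). For the lower bound take $a=1/(4\kappa)$ and $\gamma'=1$. Consider the statistic formed by $u$ and the products $(u_{j1}-\mathrm Eu_{j1})(u_{k1}-\mathrm Eu_{k1})$ for $j\ne k$. Two applications of the Poincaré inequality bound its covariance by $CI$. Its covariance with $\ell_h$ is $\partial_h\Psi_0$. Hence $|h|^2\le C|\partial_h\Psi_0|^2\le C\,\mathrm E\ell_h^2$.

(iii) Let $\mathcal L$ be the log likelihood of $(Z',Y)$, with $a=1/(4\kappa)$. Its derivative $\partial_h\mathcal L$ is a centered Gaussian quadratic form plus terms that are independent and centered given $Z'$. The first two threshold derivatives of $\ln\mathrm P(Y_j\mid Z_j')$ grow polynomially in $Z_j'$. It follows that
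$$\|\partial_h\mathcal L\|_{L^4}\le C|h|,\qquad\|\partial_h\partial_{h'}\mathcal L\|_{L^2}\le C|h||h'|.$$
Conditioning on $Y$ gives the same bounds for $\ell_h$ and for $\partial_h\partial_{h'}p_\theta/p_\theta$. Now use
$$\partial_{h'}\mathrm E\ell_h^2=2\,\mathrm E(\ell_h\,\partial_h\partial_{h'}p_\theta/p_\theta)-\mathrm E\,\ell_h^2\ell_{h'}.\qquad\square$$

Parts (i) and (ii), together with (1), complete the proof of Theorem 3.

### Appendix A.3. Tensor bounds

We call the indices of a tensor its *legs*. Each leg has dimension at most a fixed power of $N$. If $T$ has at least two legs, let $\|T\|$ be the largest operator norm of a matrix obtained by dividing the legs into two nonempty groups. Brackets denote contraction. We need three facts.

**(T1)** If $S$ and $T$ are contracted along at least one pair of legs and each keeps a free leg, the result has norm at most $\|S\|\|T\|$.

Indeed, any division of the free legs separates some leg of $S$ from some leg of $T$. The resulting matrix is then a product of two matrices, each a division of $S$ or $T$ tensored with an identity.

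**(T2)** If $T$ has one output leg and $p\ge1$ symmetric input legs, then $\|T\|^2\le\mathrm E\|T[g_1,\dots,g_{p-1}]\|_{\rm op}^2$ for independent standard Gaussian vectors $g_i$.

Given a division, leave uncontracted one input leg on the side opposite the output. For test tensors $X,X'$ on the two sides,
$$\langle T,X\otimes X'\rangle=\mathrm E\langle T[g],X[g]\otimes X'[g]\rangle.$$
The vectors $X[g]$ and $X'[g]$ are independent, with mean squares $|X|^2$ and $|X'|^2$. The Cauchy–Schwarz inequality finishes the argument.

**(T3)** If $F$ is a smooth function of a standard Gaussian vector $\omega$ and has at least two legs, then
$$\mathrm E\|F-\mathrm EF\|^q\le C_q(\ln N)^{q/2}\,\mathrm E\|\nabla_\omega F\|^q.$$

Pisier's inequality [20] bounds the left side by $(\pi/2)^q\,\mathrm E\|\nabla_\omega F[g]\|^q$, with $g$ an independent standard Gaussian vector. Then apply the matrix Khintchine inequality [22] to each division. It states that, for fixed matrices $A_i$ and independent standard Gaussian or Rademacher variables $g_i$,
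$$\mathrm E\Big\|\sum g_iA_i\Big\|_{\rm op}^q\le C_q(\ln N)^{q/2}\max\Big(\Big\|\sum A_iA_i^\top\Big\|_{\rm op},\Big\|\sum A_i^\top A_i\Big\|_{\rm op}\Big)^{q/2}.$$

For a random variable $X$, write $X\lesssim\alpha$ if $\|X\|_{L^q}\le N^{o(1)}\alpha$ for every fixed $q$, uniformly in all parameters. This relation survives maxima over polynomially many variables.

Fix an integer $m$ with $d\le m\le N$, and let $D=(\nabla_\omega,\ m^{-1/2}\nabla_\theta)$. Applying $D$ adds one leg. A *field* is a smooth tensor-valued function $U(\omega,\theta)$ whose derivatives grow at most polynomially in $\omega$. An element of $\mathcal H$ or of $\mathbb R^{d\times d}$ counts as having one leg when it is the value of a field. We write $U\prec\alpha$ if
$$\|\partial_{h_1}\cdots\partial_{h_r}D^pU\|\lesssim\alpha$$
uniformly in $\theta$ and in $\|h_i\|_\circ\le1$, for all fixed $r,p\ge0$ such that this tensor has at least two legs. Thus for a one-leg field only derivatives are constrained.

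The relation $\prec$ is preserved by finite sums, expectations and bounded linear maps of a leg. By the Leibniz rule, contractions as in (T1) multiply the bounds. By (T2), every regular $f$ satisfies $\sqrt m f\prec1$, because a standard Gaussian element $g$ of $\mathcal H$ has $\|g\|_\circ\lesssim\sqrt d$.

Call an $\mathcal H$-valued field $z$ *$\delta$-small* if $\sqrt m\,z\prec\delta$ and $\|\partial_{h_1}\cdots\partial_{h_r}z\|_\circ\lesssim\delta$ for all $r\ge0$ and $\|h_i\|_\circ\le1$.

**Lemma 2.**

*(a) A sum of $J\le N$ centered fields, each $\prec1$ and depending on disjoint parts of $\omega$, is $\prec\sqrt J$.*

*(b) Let $\xi$ be part of $\omega$, and let $\mathrm{He}_k(\xi)$ be its $k$th Hermite tensor. If $T\prec\alpha$ is symmetric, has $k+1$ legs and does not depend on $\xi$, then $T[\mathrm{He}_k(\xi)]\prec\alpha$.*

*(c) Let $\varphi$ be regular and let $z$ be $\delta$-small, with $\delta\le1$. Let $T\prec\alpha$ be nonrandom, on a domain containing the segments from $\varphi$ to $\varphi+z$. Then $T(\varphi+z)-T(\varphi)\prec\delta\alpha$.*

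*Proof.* (a) Derivatives containing an $\omega$-leg have orthogonal supports in that leg, so their squared norms are subadditive. The other derivatives are centered, and (T3) reduces them to the first case.

(b) The gradient of $\mathrm{He}_k$ is $k\operatorname{Sym}(I\otimes\mathrm{He}_{k-1})$, and $\mathrm E\,\mathrm{He}_k=0$ for $k\ge1$. Apply (T3) in $\xi$ and use induction on $k$. This shows that contraction with $\mathrm{He}_k$ costs a factor $N^{o(1)}$ whenever two legs remain free. Now apply the Leibniz rule.

(c) Expand a derivative of $T(\varphi+z)$ by the chain rule. An inner factor containing no $D$ is a direction whose $\|\cdot\|_\circ$ norm is $\lesssim1$. An inner factor containing a $D$, multiplied by $\sqrt m$, is a tensor whose norm is $\lesssim1$, and it is contracted with a $D$-leg of $T$ as in (T1). Since $T$ is nonrandom, its bounds hold at random points and in random directions.

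Split each inner factor into its $\varphi$ and $z$ parts. Every term containing a $z$ part is $\lesssim\delta\alpha$. The remaining terms are those of the derivative of $T(\varphi)$, except that $T$ is evaluated at $\varphi+z$. By the mean value theorem, this changes them by $\lesssim\alpha\delta$. □

Let $P_t$ be the Ornstein–Uhlenbeck semigroup in $\omega$. Following [19], for one-leg fields define $\Gamma_1(U_1)=U_1$ and
$$\Gamma_{k+1}(U_1,\dots,U_{k+1})=\int_0^\infty e^{-t}\big\langle P_t\nabla_\omega\Gamma_k(U_1,\dots,U_k),\nabla_\omega U_{k+1}\big\rangle\,dt,$$
where the $\omega$-legs are contracted. Write $\Gamma_k(U)$ when all arguments equal $U$.

**Lemma 3.** *If $U_i\prec\alpha_i$, then $\Gamma_k(U_1,\dots,U_k)\prec\prod_i\alpha_i$. Moreover, $\operatorname{cum}_k(U)=(k-1)!\operatorname{Sym}\mathrm E\Gamma_k(U)$. For smooth $f$ with polynomially bounded derivatives,*
$$\mathrm E\langle U,\nabla f(U)\rangle=\sum_{k=1}^{q-1}\frac{\langle\operatorname{cum}_k(U),\mathrm E\nabla^kf(U)\rangle}{(k-1)!}+\mathrm E\langle\Gamma_q(U),\nabla^qf(U)\rangle.\tag{A.5}$$

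*Proof.* By Jensen's inequality $P_t$ preserves $\prec$, so (T1) gives the first claim. The Gaussian covariance identity gives
$$\mathrm E\langle\Gamma_k,\nabla^kf(U)\rangle=\langle\mathrm E\Gamma_k,\mathrm E\nabla^kf(U)\rangle+\mathrm E\langle\Gamma_{k+1},\nabla^{k+1}f(U)\rangle.$$
Iterate this identity. For $f(x)=\langle v,x\rangle^j$ the result is the moment–cumulant recursion, which identifies the coefficients. □

### Appendix A.4. An almost efficient statistic

Take independent feature vectors $u^1,\dots,u^l$ and a primitive $l$th root of unity $\zeta$, and put $w=\sum_s\zeta^su^s$. The cumulants of $w$ of order below $l$ vanish, so $\mathrm Ew^{\otimes l}=l\operatorname{cum}_l(u)$ [11]. For norm bounds we treat complex vectors as pairs of real ones.

Call a linear map on $l$-leg tensors *admissible* if it is a sum of boundedly many maps of two types, followed by a bounded linear map.

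- Type I is contraction with a tensor $T$ having $l$ input legs and one or two output legs.
- Type II is contraction with $T_1\otimes T_2$, where each factor has one output leg and at least one input leg.

Here all legs have dimension $O(d)$, and all tensors are fixed and have norm at most $N^{o(1)}$.

**Lemma 4.** *Let $w_1,\dots,w_m$ be independent copies of $w$, and let $\mathcal C$ be admissible. Then $m^{-1/2}\sum_i\mathcal C[w_i^{\otimes l}]\prec1$. For type II, the matrix $m^{-1}\sum_i\mathcal C[w_i^{\otimes l}]$ and its derivatives along directions with $\|h\|_\circ\le1$ have operator norm $\lesssim1$.*

*Proof.* Let $\mathcal D$ denote any fixed finite product of derivatives $\partial_h$ with $\|h\|_\circ\le1$ and derivatives $D_g$ along independent standard Gaussian vectors. By (T2), it suffices to bound the Euclidean norm of $\mathcal DD_v$ applied to the statistic, with the supremum over $|v|\le1$ taken inside the expectation.

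Stack the Gaussian vectors in (A.4) as the rows of matrices $\omega_1$ and $\omega_2$. A Gaussian matrix of this size has operator norm $\lesssim\sqrt m$. Since $\Lambda$ is regular, $\mathcal D(\omega_1\Lambda)$ is a sum of Gaussian matrices multiplied by independent matrices of operator norm $\lesssim1$. Its entries are therefore $\lesssim1$.

Next, with $v_1$ and $v_\theta$ the corresponding components of $v$,
$$D_v(\omega_1\Lambda)=v_1\Lambda+m^{-1/2}\omega_1\,\partial_{v_\theta}\Lambda,$$
so regularity gives
$$\sup_{|v|\le1}|\mathcal DD_v(\omega_1\Lambda)|\lesssim1.\tag{A.6}$$
The same two bounds hold for $\omega_2$ and for the matrix whose rows all equal $t$. The chain rule in (A.4) now yields
$$\sup_{|v|\le1}\sum_i|\mathcal DD_vw_i|^2\lesssim1.\tag{A.7}$$

Condition on the $\theta$-components of the Gaussian directions. The Jacobian of $\mathcal Dw_i$ in the remaining Gaussian variables is a sum of block diagonal matrices with entries $\lesssim1$, multiplied by matrices of norm $\lesssim1$. Its operator norm is thus $\lesssim1$.

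Cyclically permuting the $l$ rows, together with their Gaussian directions, preserves the law and multiplies every $\mathcal Dw_i$ by $\zeta$. Hence $\mathcal D_1w_i\otimes\dots\otimes\mathcal D_sw_i$ is centered for $0<s<l$. By (T3), (T1) and induction on $s$,
$$\|T[\mathcal D_1w_i,\dots,\mathcal D_sw_i]\|\lesssim1\tag{A.8}$$
whenever $s<l$ and two legs remain free. For type I, the claim follows from (A.7), (A.8) and the Cauchy–Schwarz inequality in $i$.

For type II the sum is $A_1^\top A_2$, where $A_p$ has rows $T_p[w_i^{\otimes l_p}]$ and $0<l_p<l$. As above, $\sup_v|\mathcal DD_vA_p|\lesssim1$. The rows of $\mathcal DA_p$ are conditionally centered, depend on disjoint Gaussian variables, and have Jacobians of norm $\lesssim1$.

The gradient of this $m\times d$ matrix has three legs. Its three divisions have norms $\lesssim\sqrt d$, $\lesssim\sqrt m$ and $\lesssim1$. So (T3) gives $\|\mathcal DA_p\|_{\rm op}\lesssim\sqrt m$. Both claims now follow from the Leibniz rule. □

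**Lemma 5.** *For each $\gamma_1>0$ there are a smoothing (A.3) and an integer $L$, depending only on $\kappa$, $a$ and $\gamma_1$, with the following property. For each $\tilde\theta\in\Theta(\kappa)$ there is an $\mathcal H$-valued function $S$ of the features of $L$ observations such that:*

*(i) the sum of $m$ independent copies of $S$ is $\prec\sqrt m$;*

*(ii) at $\tilde\theta$, both $\nabla_\theta\mathrm ES$ and $L\operatorname{Cov}S$ are within $\gamma_1$ of $\mathcal I(\tilde\theta)$ in operator norm.*

*Proof.* Expectations are taken at $\tilde\theta$.

*Step 1: coefficients.* Write $P\in\mathcal P_k$ as a polynomial $P(e)$ of degree at most $k$ that is affine in each block $e_j$. We claim that
$$\mathrm E|\nabla^lP(e)|^2\le C_k\,\mathrm EP(e)^2\qquad(1\le l\le k),\tag{A.9}$$
with $C_k$ independent of $\gamma'$. We use induction on $k$.

Let $Q$ be such a polynomial of degree below $k$, and use auxiliary features with $\gamma'=1$. Then $Q(e)=\mathrm E\{Q(u)\mid Y\}$, and likewise for its derivatives. Iterating the Gaussian Poincaré inequality in $L^4$ gives
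$$\|Q(e)\|_{L^4}\le\|Q(u)\|_{L^4}\le C\sum_{l\ge0}|\mathrm E\nabla^lQ(e)|\le C\|Q(e)\|_{L^2},$$
where the last step is the induction hypothesis.

Apply this to the entries of the gradient $\nabla_jP$ in block $j$. For a large constant $C'$, at least half of $\mathrm E|\nabla_jP|^2$ then comes from the event $|Z_j'|\le C'$. On this event $\operatorname{Cov}(e_j\mid Z')\succeq cI$. Therefore
$$\mathrm E|\nabla P|^2\le C\sum_j\mathrm E\operatorname{Var}(P\mid Z',Y_{-j})\le Ck\,\mathrm EP^2,$$
by the Hoeffding decomposition given $Z'$. Applying this bound to the derivatives of $P$ proves (A.9).

Expand $P(u)$ around $e$. By (A.3) the terms are conditionally orthogonal, so (A.9) gives
$$\mathrm E\{P(u)-P(e)\}^2\le C_k\gamma'\,\mathrm EP(e)^2\qquad(\gamma'\le1).$$

*Step 2: approximating the score.* Define the Appell tensors $A_l$ by
$$\frac{e^{\langle s,x\rangle}}{\mathrm Ee^{\langle s,u\rangle}}=\sum_{l\ge0}\frac{\langle A_l(x),s^{\otimes l}\rangle}{l!}.$$
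Every polynomial satisfies $P=\sum_l\langle\mathrm E\nabla^lP(u),A_l\rangle/l!$. Also $A_l(u)$ is the influence function of $\operatorname{cum}_l(u)$.

Put $A=(A_1(u),\dots,A_k(u))$, $G=\operatorname{Cov}A$ and $Bh=\mathrm E(A\ell_h)$. Iterating the Poincaré inequality bounds $\|G\|_{\rm op}$ by a constant, and then Lemma 1 bounds $\|B\|_{\rm op}$.

Let $\gamma_2>0$. Choose $k$ large and then $\gamma'$ small. By Theorem 3 and Step 1, for each $h$ there is a coefficient vector $x$ with
$$|x|\le C|h|,\qquad\mathrm E(\langle x,A\rangle-\ell_h)^2\le\gamma_2^2|h|^2.$$
The ridge solution $(G+\tau I)^{-1}Bh$ minimizes this squared error plus $\tau|x|^2$. Take $\tau$ small, and approximate $1/(s+\tau)$ uniformly by a polynomial $p(s)$ on a fixed interval containing the spectrum of $G$. Then $\mathcal C=B^*p(G)$ is bounded and satisfies
$$\mathrm E(\langle h,\mathcal CA\rangle-\ell_h)^2\le3\gamma_2^2|h|^2\quad\text{for all }h.\tag{A.10}$$
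The degree and coefficients of $p$ do not depend on $d$ or $\tilde\theta$.

*Step 3: the components of $\mathcal C$ are admissible.* The score of $(Z',V)$ is $\frac12y^\top Hy+\langle b,\sigma\rangle$ plus a constant. Here $y=(R-aI)^{-1}Z'$, and $\sigma_j$ is a function of $(Z_j',V_j)$ with bounded derivatives. With $\theta$ frozen at $\tilde\theta$, (T2) gives $(u,y,\sigma)\prec1$. By Lemma 3, its joint cumulants of order at least two have norm at most $N^{o(1)}$.

The $l$th component of $Bh$ is $\partial_h\operatorname{cum}_l(u)$, which is the joint cumulant of this score with $l$ copies of $u$. Its threshold part is of type I. Its matrix part is given by
$$\operatorname{cum}(u^{[l]},y_jy_{j'})=\operatorname{cum}(u^{[l]},y_j,y_{j'})+\sum\operatorname{cum}(u^{[l_1]},y_j)\otimes\operatorname{cum}(u^{[l_2]},y_{j'}),$$
where $u^{[l]}$ denotes $l$ copies of $u$ and the sum runs over divisions of these copies into two groups. Both groups are nonempty because $\mathrm Ey=0$. So the components of $B^*$ are admissible.

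If $\mathcal K$ is the cumulant generating function of $u$, the blocks of $G$ are generated by $\exp\{\mathcal K(s+s')-\mathcal K(s)-\mathcal K(s')\}$. Each block is thus a finite sum of products of cumulants, and every cumulant has legs on both sides of the block.

Contract these cumulants with an admissible map one at a time, using (T1). Type I stays type I. Type II stays type II unless some cumulant meets both factors, in which case it becomes type I. Multiplication by $G$ therefore preserves admissibility.

*Step 4: the statistic.* Apply $\mathcal C$ to the unbiased cumulant estimates $\operatorname{Re}(w^{\otimes l})/l$, for $l\le k$. Let $S$ be the average of the result over all ordered choices of distinct observations among $L$. Lemma 4 gives (i).

By the iterated Poincaré inequality, the kernel of this U-statistic has covariance at most $CI$. Its influence function is $\mathcal CA$. The Hoeffding decomposition then gives
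$$\partial_h\mathrm ES=\mathrm E(\mathcal CA\,\ell_h),\qquad L\operatorname{Cov}S=\operatorname{Cov}(\mathcal CA)+O(1/L).$$
Part (ii) follows from (A.10), on taking $\gamma_2$ small and $L$ large. □

### Appendix A.5. Making an estimator Gaussian

Put $K=\lfloor N^{\eta/5}\rfloor$ and $\varepsilon=K^{-1/2}$. For a constant $r_*$ chosen below, split the data into $K+r_*+1$ *groups*. Each group consists of $K^2$ blocks, and each block consists of $m$ clusters of $L$ observations. Take $m$ as large as possible. For large $N$ we have $m\ge d$, and $K$ groups together contain $LmK^3=\{1-o(1)\}N$ observations.

In one group, let $\hat\Psi_0$ be the average over clusters of the unbiased estimates of $\Psi_0$ given by Appendix A.4 with $l=1,2$. Then $z=\hat\Psi_0-\Psi_0(\theta)$ is $\varepsilon^2$-small. The first requirement follows from Lemmas 4 and 2(a). The second follows from Lemma 4, symmetrization and the matrix Khintchine inequality, with the vector part treated as a diagonal matrix.

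In particular, the event $\|z\|_\circ\ge\varepsilon^{3/2}$ has probability smaller than every power of $1/N$. We call such events *negligible*.

Let $\chi$ be a smooth cutoff that equals one for $\|z\|_\circ\le\varepsilon^{3/2}$ and zero for $\|z\|_\circ\ge2\varepsilon^{3/2}$, with each derivative bounded by a power of $N$. The field $\chi(z)z$ is still $\varepsilon^2$-small, since it differs from $z$ only on a negligible event. Define
$$\hat\theta=\Psi_0^{-1}\{\Psi_0(\theta)+\chi(z)z\}.$$
Outside a negligible event, $\hat\theta$ equals the statistic $\Psi_0^{-1}(\hat\Psi_0)$. We always have $\|\hat\theta-\theta\|_\circ\le C\varepsilon^{3/2}$. By Lemma 2(c) and the chain rule for regular maps, $\hat\theta-\theta$ is $\varepsilon^2$-small. A second use of Lemma 2(c) gives, for nonrandom $T$,
$$T\prec\alpha\quad\Longrightarrow\quad T(\hat\theta)-T(\theta)\prec\varepsilon^2\alpha.\tag{A.11}$$

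**Lemma 6.** *On a ball $\|\theta-\tilde\theta\|_\circ<2\varepsilon$ with $\tilde\theta\in\Theta(\kappa)$, let $x_1,\dots,x_K\prec1$ be independent, identically distributed fields with values in $\mathbb R^{d\times d}$. Let $\Sigma\prec1$ be nonrandom, with*
$$\operatorname{Cov}x_1+3\sigma^2I\preceq\Sigma\preceq CI$$
*for a constant $\sigma>0$. For a suitable $r_*=r_*(\eta,M)$, there is a function $\mathcal E$ of $r_*$ fresh copies of $\hat\theta$ and of auxiliary Gaussian variables such that*
$$d_{\rm TV}\Big(\varepsilon\sum_gx_g+\mathcal E,\ \mathcal N\{0,\Sigma(\theta)\}\Big)=o(N^{-M})$$
*uniformly for $\|\theta-\tilde\theta\|_\circ\le\varepsilon$.*

*Proof.* Each use of (A.11) shrinks the ball by $O(\varepsilon^{3/2})$. There are boundedly many uses, so the radius stays above $\varepsilon$.

*Step 1: the first correction.* Put
$$\bar x=\varepsilon\sum_g(x_g-\mathrm Ex_g),\qquad\beta=\varepsilon K\,\mathrm Ex_1,\qquad Q=(\Sigma-\operatorname{Cov}x_1-2\sigma^2I)^{1/2}.$$
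Then $\beta\prec\varepsilon^{-1}$. Also $Q\prec1$. To see this, expand the square root in powers of $I-Q^2/C$, which is $\prec1$ and has norm at most $1-\sigma^2/C$. Each fixed derivative of the series converges geometrically, by (T1).

With independent standard Gaussian matrices $\xi,\xi'$ and a fresh $\hat\theta$, set
$$W_1=\varepsilon\sum_gx_g-\beta(\hat\theta)+\sigma\xi+Q(\hat\theta)\xi'=\bar x+G_0+\Delta_1,$$
where $G_0=\sigma\xi+Q(\theta)\xi'$. By (A.11) and Lemma 2(b), $G_0\prec1$ and $\Delta_1\prec\varepsilon$.

*Step 2: induction.* Suppose that $W_r=\bar x+G_0+\Delta_r$, where $\Delta_r\prec\varepsilon$ is polynomial in $(\xi,\xi')$ of degree at most some constant $J_r\ge1$, and does not involve the groups used by $\bar x$. Define
$$T_k(\theta)=\operatorname{cum}_k(W_r)-\mathbf 1\{k=2\}(\Sigma-\sigma^2I),$$
and suppose that $T_k\prec\varepsilon^r$ for every fixed $k$. This holds for $r=1$ by Lemma 3, since $\operatorname{cum}_k(\bar x)\prec\varepsilon^{k-2}$.

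In the recursion defining $\Gamma_k$, each argument $G_0$ after the first position lowers the degree in $(\xi,\xi')$ by one. Each argument $\Delta_r$ raises it by at most $J_r$. A nonzero term therefore has at least $(k-2)/(J_r+1)$ arguments equal to $\Delta_r$. Thus
$$\Gamma_k(G_0+\Delta_r)\prec\varepsilon^{(k-2)/(J_r+1)}.\tag{A.12}$$
So there is a constant $k_r$ such that $T_k\prec\varepsilon^{r+1}$ for all $k>k_r$. With a fresh $\hat\theta$, put
$$\Delta'=\sum_{k\le k_r}\frac{T_k(\hat\theta)[\mathrm{He}_{k-1}(\xi)]}{k!\,\sigma^{k-1}},\qquad W_{r+1}=W_r-\Delta'.$$
Then $\Delta'\prec\varepsilon^r$.

Expand $\operatorname{cum}_k(W_{r+1})$ multilinearly. Terms containing $\Delta'$ and a further $\Delta_r$ or $\Delta'$ are $\prec\varepsilon^{r+1}$. The term with one $\Delta'$ and otherwise only $G_0$ is
$$-k\sigma^{k-1}\operatorname{Sym}\mathrm E\{\Delta'\otimes\mathrm{He}_{k-1}(\xi)\}=-\mathbf 1\{k\le k_r\}\,\mathrm ET_k(\hat\theta),$$
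by the orthogonality of Hermite tensors. By (A.11), the new cumulant errors are all $\prec\varepsilon^{r+1}$. This completes the induction.

The new mean is exactly $T_1(\theta)-\mathrm ET_1(\hat\theta)$. By the mean value theorem, its Euclidean norm is at most $N^2\varepsilon^r$.

*Step 3: total variation.* Let $W=W_{r_*}$ and add an independent Gaussian matrix $\sigma\xi''$. This defines $\mathcal E$. Let $Z_0\sim\mathcal N(0,\Sigma-\sigma^2I)$ be independent. For a measurable $\psi$ with $|\psi|\le1$, put
$$f_t(w)=\mathrm E\,\psi(\sqrt t\,w+\sqrt{1-t}\,Z_0+\sigma\xi'').$$
Bessel's inequality for Hermite polynomials gives $|\nabla^kf_t|\le\sqrt{k!}\,t^{k/2}\sigma^{-k}$. Gaussian integration by parts gives
$$\frac d{dt}\mathrm Ef_t(W)=\frac1{2t}\,\mathrm E\big\{\langle W,\nabla f_t(W)\rangle-\langle\Sigma-\sigma^2I,\nabla^2f_t(W)\rangle\big\}.$$

Apply (A.5) to each of the $K+1$ independent summands of $W$, conditionally on the others. Here $|T|\le d\|T\|$, because each leg has dimension $d^2$. Integrating in $t$ and using (A.12), we obtain
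$$|\mathrm Ef_1(W)-\mathrm Ef_0(W)|\le C_qN^2\big\{\varepsilon^{r_*-1}+\varepsilon^{(q-2)/(J_{r_*}+1)}\big\}.$$
Choose $r_*$ large and then $q$ large. □

### Appendix A.6. Proof of Theorem 1

We can produce extra vectors and discard them. After reducing $\gamma$, we may therefore assume $\gamma N\le n\le N$. We choose $a$ small in terms of $\gamma$ and $\kappa$, and then $\gamma_1$ small in terms of $a$.

*Step 1: reduction to a Gaussian matrix.* An $n\times d$ standard Gaussian matrix factors as $O\Omega$, where $O$ is uniform among matrices with orthonormal columns and $\Omega$ is independent of $O$. By Bartlett's decomposition, $\Omega$ is upper triangular with independent entries. These are $\mathcal N(0,1)$ above the diagonal, and $\Omega_{jj}\sim\chi_{n-j+1}$. So, for independent standard Gaussian matrices $\Xi$ and $\Xi'$,
$$O(\Omega\Lambda+\sqrt a\,\Xi)+\sqrt a\,(I-OO^\top)\Xi'\tag{A.13}$$
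has independent $\mathcal N(0,R)$ rows. It suffices to simulate $\Omega\Lambda+\sqrt a\,\Xi$.

Let $\nu\asymp N$. Expand the logarithm of the density of $\chi_\nu-\sqrt{\nu-1}$. Up to an $L^1$ error of any prescribed power of $1/N$, this density is the $\mathcal N(0,\frac12)$ density plus finitely many of its derivatives, with coefficients $O(N^{-1/2})$.

That function is the convolution of $\mathcal N\{0,(1-a)/2\}$ with the same combination of derivatives of the $\mathcal N(0,a/2)$ density. The latter combination is positive on $[-\ln N,\ln N]$ and has negligible mass outside this interval. We restrict it to the interval and normalize it.

Thus, with error $o(N^{-M})$, we may replace $\Omega$ by $\operatorname{diag}(\mu)+\Omega^\circ$. The vector $\mu$ has a known law and satisfies $\max_j|\mu_j/\sqrt n-1|=o(1)$. The independent upper triangular matrix $\Omega^\circ$ has independent centered Gaussian entries, with variance $1$ above the diagonal and $(1-a)/2$ on it.

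Draw $\mu$ and condition on it. The target is now $\mathcal N\{\sqrt nf(\theta),\Sigma(\theta)\}$, where
$$f=n^{-1/2}\operatorname{diag}(\mu)\Lambda,\qquad\Sigma=\operatorname{Cov}(\Omega^\circ\Lambda)+aI.$$
The map $f$ is regular. The argument for (A.6) gives $\Omega^\circ\Lambda\prec1$, so $\Sigma\prec1$ by Lemma 3.

*Step 2: the estimator.* Take a finite $\varepsilon^2$-net, in $\|\cdot\|_\circ$, of the set $\{\theta\in\Theta(\kappa):\lambda(\theta)\ge n/N+\gamma\}$. Let $\tilde\theta$ be the net point nearest to $\Psi_0^{-1}(\hat\Psi_0)$, computed from one group. Outside a negligible event, $\|\tilde\theta-\theta\|_\circ\le\varepsilon$. We condition on $\tilde\theta$.

Take $S$ from Lemma 5, and put $\Psi=\mathrm ES$ and $J=\nabla f(\tilde\theta)\{\nabla\Psi(\tilde\theta)\}^{-1}$. In each of $K$ further groups, let $\bar S_g$ be the average of $S$ over clusters, and define
$$\hat f_g=f(\hat\theta_g)+J\{\bar S_g-\Psi(\hat\theta_g)\},\qquad x_g=\sqrt{n/K}\,\{\hat f_g-f(\theta)\}.$$
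With $\rho=f-J\Psi$,
$$x_g=\sqrt{n/K}\,J\{\bar S_g-\Psi(\theta)\}+\sqrt{n/K}\,\{\rho(\hat\theta_g)-\rho(\theta)\}.$$
We have $\sqrt m\,\rho\prec1$ and $\sqrt{n/K}\le CK\sqrt m$. So Lemma 2(a) and (A.11) show that both terms are $\prec1$.

Since $\nabla\rho(\tilde\theta)=0$, we have $\|\nabla\rho\|_{\rm op}\le N^{o(1)}\varepsilon$ within distance $3\varepsilon$ of $\tilde\theta$. The second term therefore has covariance $o(1)$, by the Poincaré inequality. The covariance of the first term is $\prec1$, so it is within $N^{o(1)}\varepsilon$ of its value at $\tilde\theta$. By Lemmas 1 and 5, throughout the ball of radius $2\varepsilon$,
$$\operatorname{Cov}x_g\preceq\frac nN\,(\nabla\Lambda\,\mathcal I^{-1}\nabla\Lambda^*)(\tilde\theta)+\{C\gamma_1+o(1)\}I,\tag{A.14}$$
where $C$ depends only on $\kappa$.

*Step 3: comparison of covariances.* Work at $\tilde\theta$, and write $\partial_h\Lambda=X\Lambda$ as in (A.2). Since $R-aI\succeq(1-\kappa a)R$,
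$$\sum_{j<k}X_{jk}^2+\frac2{1-a}\sum_jX_{jj}^2\le\frac{|\Lambda^{-\top}H\Lambda^{-1}|^2}{2(1-a)}\le\frac{1+Ca}{\lambda(\tilde\theta)}\,\langle h,\mathcal Ih\rangle.$$
The left side is the squared norm of $X$ standardized by the variances of $\Omega^\circ$. By the Cauchy–Schwarz inequality,
$$\nabla\Lambda\,\mathcal I^{-1}\nabla\Lambda^*\preceq\frac{1+Ca}{\lambda(\tilde\theta)}\operatorname{Cov}(\Omega^\circ\Lambda).$$

We have $n/\{N\lambda(\tilde\theta)\}\le1-\gamma$. Choose $a$ so that $(1-\gamma)(1+Ca)\le1$, and then $\gamma_1$ so that $C\gamma_1\le a/8$. Since $\Sigma$ varies by $o(1)$ on the ball, (A.14) gives $\operatorname{Cov}x_g+\frac34aI\preceq\Sigma$ there.

Lemma 6 now applies with $\sigma^2=a/4$. It shows that
$$\frac{\sqrt n}K\sum_g\hat f_g+\mathcal E=\sqrt nf(\theta)+\varepsilon\sum_gx_g+\mathcal E$$
is within $o(N^{-M})$ of the target.

Finally, replace each $\hat\theta$ by the corresponding statistic $\Psi_0^{-1}(\hat\Psi_0)$, and return zero if any expression is undefined. This changes the output only on a negligible event, and the left side no longer involves $\theta$. Substituting it into (A.13) completes the conversion. □

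### Appendix A.7. Proof of Theorem 2

*(a)* Let $h$ attain the minimum in Definition 2 at $\theta_0$. Lemma 1 gives $|h|\le C$. Put $\theta_1=\theta_0+h/\sqrt N$. Integrating the derivative of $\sqrt{p_\theta}$ along the segment and using Lemma 1(iii),
$$\sum_y\big\{\sqrt{p_{\theta_1}(y)}-\sqrt{p_{\theta_0}(y)}\big\}^2\le\frac{\lambda(\theta_0)+o(1)}{4N}.$$
So the Hellinger affinity of the two laws of the data is at least $e^{-\lambda(\theta_0)/8}-o(1)$.

Let $s_j$ be the eigenvalues of $R^{-1}H/\sqrt N$, so that $\sum_js_j^2=2/N$. The affinity of the two targets is
$$\prod_j\frac{(1+s_j)^{n/4}}{(1+s_j/2)^{n/2}}\le e^{-\{\lambda(\theta_0)+\gamma\}/8}+o(1).$$
A Markov kernel cannot decrease affinity, and affinity is uniformly continuous in total variation. This proves (a).

*(b)* It suffices to take $n=1$. Fix the thresholds and a small constant $\tau$, and suppose that $N\le\tau^2d$.

*Step 1: a bound on the score.* Let $\|R-I\|_{\rm op}\le4\tau$. Write $Z$ for the $N\times d$ latent matrix and $\bar Z=\mathrm E(Z\mid Y)$. Put $v_{ij}=\operatorname{Var}(Z_{ij}\mid Y_{ij},Z_{i,-j})$. The rows are conditionally independent, so $\mathrm E(ZZ^\top\mid Y)-\bar Z\bar Z^\top$ is diagonal, with entries $\operatorname{tr}\operatorname{Cov}(Z_i\mid Y_i)$. Consequently
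$$\|\bar Z\|_{\rm op}^2\le\mathrm E\Big(\|Z\|_{\rm op}^2-\min_i\sum_jv_{ij}\Bigm|Y\Big).\tag{A.15}$$

By Gaussian concentration, the following hold outside an event of probability exponentially small in $d$.

- $\|Z\|_{\rm op}^2\le(1+C\tau)d$.
- Each row has at least $2c_1d$ entries below $-\kappa$.
- In each row, the conditional means $\mathrm E(Z_{ij}\mid Z_{i,-j})$ have sum of squares at most $Cd$.

So each row has at least $c_1d$ coordinates with $Y_{ij}=0$ and a bounded conditional mean. For these coordinates the conditional density is bounded below on $[-\kappa-1,-\kappa]$. Hence $\min_i\sum_jv_{ij}\ge c_2d$, where $c_2$ does not depend on $\tau$.

The score of the whole sample in direction $H$ is $\langle H,\mathcal S\rangle/2$, where
$$\mathcal S=R^{-1}\mathrm E(Z^\top Z\mid Y)R^{-1}-NR^{-1}.$$
Since $\operatorname{Cov}(Z_i\mid Y_i)\preceq R$, we have $-2NI\preceq\mathcal S\preceq R^{-1}\bar Z^\top\bar ZR^{-1}$.

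For a unit vector $x$, let $H_x$ be the off-diagonal part of $xx^\top$. Then $\langle H_x,\mathcal S\rangle\le(1-4\tau)^{-2}\|\bar Z\|_{\rm op}^2+2N$. For small $\tau$, (A.15) and Jensen's inequality give a constant $c_0\in(0,1/3)$ with
$$\mathrm E\sup_{|x|=1}\{\langle H_x,\mathcal S\rangle-(1-3c_0)d\}_+\le C.\tag{A.16}$$

*Step 2: a test.* Let $\Delta$ be symmetric with zero diagonal and independent $\mathcal N(0,\tau^2/d)$ entries above the diagonal. Let $w$ be a Lipschitz cutoff of $\|\Delta\|_{\rm op}$, equal to one below $3\tau$ and zero above $4\tau$. Then $\mathrm P(w<1)\le Ce^{-cd}$. On the support of $w$ put $R=I+\Delta$, which satisfies Condition 1 for small $\tau$.

Let $x$ be the output of the conversion, normalized to unit length, and put $Q=x^\top\Delta x$. Let $\psi$ be a Lipschitz function with values in $[0,1]$, equal to zero below $(1-2c_0)\tau^2$ and one above $(1-c_0)\tau^2$.

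The kernel does not depend on $\Delta$. Gaussian integration by parts in $\Delta$, with the data and $x$ held fixed, therefore gives
$$\mathrm E\{w\psi(Q)Q\}=\frac{\tau^2}d\,\mathrm E\{w\psi(Q)\langle H_x,\mathcal S\rangle\}+O(1/d).$$
The left side is at least $(1-2c_0)\tau^2\,\mathrm E\{w\psi(Q)\}$. By (A.16), it follows that $\mathrm E\{w\psi(Q)\}\le C/d$.

If instead $x=X/|X|$ with $X\sim\mathcal N(0,R)$, then $X^\top\Delta X/d$ and $|X|^2/d$ concentrate at $\tau^2$ and $1$, with mean square errors $O(1/d)$. Chebyshev's inequality gives $\mathrm E\{w\psi(Q)\}\ge1-C/d$.

The difference between these two expectations is a lower bound for the largest error of the conversion. This proves (b). □
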